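# A Short Proof of Stability for the Inexact Preconditioned Stochastic Model-Based Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Yuan and Zhu proved that the inexact preconditioned stochastic model-based algorithm has almost surely bounded iterates on weakly convex problems without global Lipschitz continuity, and that the gradient of the Moreau envelope vanishes along a subsequence. We give a short proof of this theorem. Up to a random constant of small mean, each subproblem objective lies above the Moreau envelope. This yields two upper bounds on the envelope at the subproblem solution, and their weighted average is the descent inequality. One argument covers both Lipschitz conditions of the original paper, under weaker hypotheses. Applied with two envelope parameters, it shows that the whole gradient sequence tends to zero. It also recovers the weakly convex rate bounds with no loss in the constants.

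## 1 Introduction

This paper concerns the minimization of an expected loss plus a regularizer,

$$
\min_{x\in\mathbb R^d}\ \phi(x)\triangleq F(x)+r(x),\qquad F(x)\triangleq\mathbb E_{s\sim P}[f(x;s)],
$$

where $\phi$ is weakly convex and may be nonsmooth. A stochastic model-based algorithm replaces $F$ by a sampled model and takes a proximal step. If the losses are only locally Lipschitz, as in phase retrieval, the first question is whether the algorithm is *stable*, meaning that its iterates are almost surely bounded.

The main theorem of Bao, Yuan and Zhu [2, Theorem 2.1], together with its variant [2, Theorem 2.2], proves stability when the steps are inexact and are taken in a random, varying metric. Our purpose is to simplify its proof.

### 1.1 Motivation and Related Works

**Stability through the Moreau envelope.** Davis and Drusvyatskiy [5] introduced the Moreau envelope as a potential for model-based algorithms. Asi and Duchi [1, Corollary 3.3] deduced stability of the stochastic proximal point method from coercivity of the envelope. Gao and Deng [7] handled general growth by dividing the stepsize by the local Lipschitz modulus, assuming a Lipschitz regularizer. Bao, Yuan and Zhu [2] removed that assumption and allowed inexact, preconditioned steps.

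Theirs is the only proof we know at this level of generality. Like [5], it first estimates the distance from the new iterate to the old proximal point. This requires a comparison of two successive metrics along a random step, and the calculation is done separately for each Lipschitz condition. We keep the potential and the Lipschitz estimate of [5], and the coercivity argument of [1, 7], but dispense with the distance estimate. Appendix A compares the proofs.

**Convergence of the whole sequence.** The stationarity conclusion in [2] is a limit inferior. A full limit was obtained in [1, Proposition 1] under a Sard-type condition. Li and Milzarek [9, Corollary 3.10] obtained one for Lipschitz models and regularizers by bounding the step lengths. We use neither condition, and instead subtract two envelopes. Differences of this kind are known as D-gap functions in the theory of variational inequalities [15].

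**Related techniques.** Treating the subproblem as an upper bound is the viewpoint of majorization–minimization [11]. Our error term resembles the stability index of Schaipp, Gower and Taylor [14]. Mixing a comparison point with the latest iterate comes from the convex last-iterate analyses of Zamani and Glineur [16] and Liu and Zhou [10]. Grimmer and Shen [8] and Condat and Richtárik [4] express such convex analyses through the Moreau envelope. Our weighted average is a weakly convex, variable-metric relative of these devices.

### 1.2 Contributions

- We prove [2, Theorems 2.1 and 2.2] together and in full. The proof consists of Section 2.1 and Appendix B. Its only outside inputs are Lemma 1.1 and the convergence of nonnegative supermartingales.
- We weaken the hypotheses and strengthen the conclusion from $\liminf$ to $\lim$.
- We derive the rates of [2, Theorems 2.8 and 2.9] from the same inequalities.

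The results of [2] for convex problems and for quadratic growth rest on other assumptions and are not treated here.

### 1.3 Notations and Blanket Assumptions

For a symmetric positive definite matrix $M$, write $\|v\|_M^2=\langle v,Mv\rangle$ and

$$
e^M_{\lambda\phi}(x)\triangleq\min_y\Big\{\phi(y)+\frac1{2\lambda}\|y-x\|_M^2\Big\}.
$$

The minimizer is denoted by $\operatorname{prox}^M_{\lambda\phi}(x)$. A function $p$ is $\omega$-weakly convex if $p+\frac\omega2\|\cdot\|_2^2$ is proper, closed and convex. The following standard facts are [3, Theorem 5.25] and [5, Lemma 2.2], after the change of variable $x\mapsto M^{1/2}x$.

**Lemma 1.1.** *Let $p$ be proper and closed.*

*(i) If $p-\frac a2\|\cdot\|_M^2$ is convex and $a>0$, then $p$ has a unique minimizer $z$, and $p(y)\ge p(z)+\frac a2\|y-z\|_M^2$ for all $y$.*

*(ii) If $p+\frac\omega2\|\cdot\|_M^2$ is convex, $\lambda>0$ and $\lambda\omega<1$, then $e^M_{\lambda p}$ is differentiable and $\nabla e^M_{\lambda p}(x)=\lambda^{-1}M(x-\operatorname{prox}^M_{\lambda p}(x))$.*

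At iteration $k\ge1$, the algorithm draws fresh independent samples $S_k^1,\dots,S_k^m$ from $P$. Let $\mathcal F_k$ be generated by the first $k$ minibatches. We write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$ for integration over the $k$th minibatch with the past fixed.

**Assumption 1.** There are $\bar\eta\ge0$, an open convex set $V\supset\operatorname{dom}r$, and a measurable model $f_x(y;s)$ such that, for $P$-almost every $s$ and all $x,y\in V$,

$$
f_x(x;s)=f(x;s),\qquad |f_x(y;s)-f(y;s)|\le\frac{\bar\eta}2\|y-x\|_2^2 .
$$

**Assumption 2.** The preconditioner $M_k$ is symmetric positive definite and $\mathcal F_k$-measurable, with $M_0=I_d$. There are constants $0<\mu_\infty\le1\le L_\infty$ and $\rho_k\ge1$, with $\nu_\infty\triangleq\prod_k\rho_k<\infty$, such that for all $k\ge1$ and $v\in\mathbb R^d$,

$$
\mu_\infty\|v\|_{M_k}\le\|v\|_2\le L_\infty\|v\|_{M_k},\qquad \mathbb E_k[M_k]\preceq\rho_k^2M_{k-1}.
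$$

**Assumption 3.** The function $F$ is real-valued and locally Lipschitz, and $r$ is proper and closed. There is $\bar\tau\ge0$ such that, for $P$-almost every $s$ and all $x\in V$, the function $\varphi_x(\cdot;s)\triangleq f_x(\cdot;s)+r$, extended by $+\infty$ outside $\operatorname{dom}r$, is $\bar\tau$-weakly convex.

These are [2, Assumptions 1–3], with the lower bound on $\mathbb E_k[M_k]$ omitted. Put $\eta\triangleq L_\infty^2\bar\eta$ and $\tau\triangleq L_\infty^2\bar\tau$.

**Algorithm 1** ([2]). Fix $x_1\in V$. At iteration $k$, take an $\mathcal F_{k-1}$-measurable stepsize $\alpha_k>0$ and tolerance $\epsilon_k\ge0$, with $\tau\alpha_k<1$. Define

$$
\Phi_k(z)\triangleq\frac1m\sum_{i=1}^m\varphi_{x_k}(z;S_k^i)+\frac1{2\alpha_k}\|z-x_k\|_{M_k}^2,\qquad \tilde x_{k+1}\triangleq\arg\min\Phi_k .
$$

Choose an $\mathcal F_k$-measurable point $x_{k+1}\in V$ with

$$
\|x_{k+1}-\tilde x_{k+1}\|_{M_k}\le\epsilon_k. \tag{1.1}
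$$

The function $\Phi_k$ is strongly convex in the $M_k$-norm with modulus $a_k=(1-\tau\alpha_k)/\alpha_k$, so $\tilde x_{k+1}$ is well defined. The other two stopping rules of [2] are

$$
\Phi_k(x_{k+1})-\min\Phi_k\le\tfrac12a_k\epsilon_k^2
\qquad\text{and}\qquad
\operatorname{dist}_{M_k^{-1}}(0,\partial\Phi_k(x_{k+1}))\le a_k\epsilon_k .
$$

Each implies (1.1), the first by Lemma 1.1(i) and the second by strong monotonicity of $\partial\Phi_k$.

As in [5, Lemma 4.1], $\phi$ is $(\bar\eta+\bar\tau)$-weakly convex. Indeed, for $x,y\in\operatorname{dom}r$ and $z=(1-\theta)x+\theta y$ with $\theta\in[0,1]$, Assumptions 3 and 1 give

$$
\phi(z)=\mathbb E_s[\varphi_z(z;s)]\le(1-\theta)\phi(x)+\theta\phi(y)+\frac{\bar\eta+\bar\tau}2\theta(1-\theta)\|x-y\|_2^2 .
$$

Hence $\phi+\frac{\eta+\tau}2\|\cdot\|_{M_k}^2$ is convex for every $k$.

## 2 Analysis of the Algorithm

All results below assume $\inf\phi>-\infty$. After subtracting a constant from $r$, we take $\inf\phi=0$. Fix $\lambda>0$ such that

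$$
\kappa\triangleq1-\lambda(\eta+\tau)>0 .
$$

This parameter is $1/\bar\rho$ in [2]. It enters the analysis but not the iteration. Set

$$
e_k\triangleq e^{M_k}_{\lambda\phi},\qquad \bar x_k\triangleq\operatorname{prox}^{M_{k-1}}_{\lambda\phi}(x_k),\qquad Z_k\triangleq e_{k-1}(x_k),\qquad g_k\triangleq\lambda^{-1}\|x_k-\bar x_k\|_{M_{k-1}} .
$$

By these definitions, Lemma 1.1(ii) and $M_{k-1}\preceq\mu_\infty^{-2}I_d$,

$$
Z_k=\phi(\bar x_k)+\frac\lambda2g_k^2,\qquad \|\nabla e_{k-1}(x_k)\|_2\le g_k/\mu_\infty . \tag{2.1}
$$

### 2.1 Stability and Almost Sure Convergence

**Assumption 4.** The function $\phi$ is bounded below, and its sublevel sets are bounded.

**Assumption 5.** There are a nondecreasing function $G\colon\mathbb R_+\to\mathbb R_+$ and a square-integrable function $L(s)\ge0$ for which one of the following holds.

(a) For $P$-almost every $s$ and all $x,z\in V$,
$$|f_x(z;s)-f_x(x;s)|\le L(s)\,G(\|x\|_2)\,\|z-x\|_2 .$$

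(b) The function $r$ is finite on $V$, and for $P$-almost every $s$, all $x\in V$ and all $z$ near $x$,
$$|\varphi_x(z;s)-\varphi_x(x;s)|\le L(s)\,G(\|x\|_2)\,\|z-x\|_2 .$$

**Theorem 2.1.** *Under Assumptions 1–5, run Algorithm 1 with*

$$
\alpha_k=\frac{\bar\alpha_k}{\max\{1,G(\|x_k\|_2)\}},\qquad \epsilon_k\le\bar\epsilon_k,
$$

*where the constants $\bar\alpha_k\in(0,\lambda/2]$ and $\bar\epsilon_k$ satisfy $\sum_k\bar\alpha_k^2<\infty$ and $\sum_k\bar\epsilon_k<\infty$. Then $\sup_k\|x_k\|_2<\infty$ almost surely. If also $\sum_k\bar\alpha_k=\infty$, then*

$$
\lim_{k\to\infty}\big\|\nabla e^{M_{k-1}}_{\lambda\phi}(x_k)\big\|_2=0\quad\text{almost surely}.
$$

**Remark 2.2.** This contains [2, Theorems 2.1 and 2.2].

- Assumptions 4 and 5(a) are [2, Assumptions 6 and 7]. Assumption 5(b) is [2, Assumption 8] restricted to the base point of the model, without continuity of $G$.
- With $B_\rho=\sup_k\rho_k^2\ge1$, the hypotheses of either theorem imply $\bar\rho>B_\rho(\eta+\tau)$ and $\bar\alpha_k<1/(2\bar\rho)$. So $\lambda=1/\bar\rho$ is admissible here.
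- Their tolerance $\epsilon_k=\gamma\alpha_k^2$ is covered by $\bar\epsilon_k=\gamma\bar\alpha_k^2$. We need only summability, as in Rockafellar's criterion [13].

**Proof of Theorem 2.1.** We use the following recursion, which is proved in Appendix B.

**Claim 2.3.** *In the setting of Theorem 2.1, for every $k\ge1$,*

$$
\mathbb E_k[Z_{k+1}]\le(1+\bar\epsilon_k)\rho_k^2\Big(Z_k-\frac\kappa3\alpha_kg_k^2+b_k\Big),\qquad b_k\triangleq\frac{4L_\infty^2\mathbb E[L^2]}{\lambda\kappa}\bar\alpha_k^2+\frac{\bar\epsilon_k}{2\lambda}.
$$

*Stability.* The products $Q_k\triangleq\prod_{j<k}(1+\bar\epsilon_j)\rho_j^2$ increase to a finite limit, and $\sum_kb_k<\infty$. Following Robbins and Siegmund [12], consider

$$
\frac{Z_k}{Q_k}+\frac\kappa3\sum_{j<k}\frac{\alpha_jg_j^2}{Q_j}+\sum_{j\ge k}\frac{b_j}{Q_j}.
$$

By Claim 2.3 this is a nonnegative supermartingale, so it converges almost surely to a finite limit [6, Theorem 4.2.12]. The middle term is then nondecreasing and bounded, and the last term tends to zero. Thus, almost surely,

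$$
Z_k\ \text{converges}\qquad\text{and}\qquad\sum_k\alpha_kg_k^2<\infty. \tag{2.2}
$$

By (2.1), both $\phi(\bar x_k)$ and $g_k$ are bounded. Assumption 4 bounds $\bar x_k$, and $\|x_k-\bar x_k\|_2\le L_\infty\lambda g_k$ bounds $x_k$.

*Convergence along a subsequence.* Suppose that $\sum_k\bar\alpha_k=\infty$. Since $G(\|x_k\|_2)$ is bounded, $\sum_k\alpha_k=\infty$. Then (2.2) forces $\liminf_kg_k=0$. In view of (2.1), this proves everything asserted in [2, Theorems 2.1 and 2.2].

*Convergence of the whole sequence.* Choose $\lambda'>\lambda$ with $\lambda'(\eta+\tau)<1$, and mark the corresponding quantities with primes. The same iterates satisfy the hypotheses for $\lambda'$. Hence, almost surely, $Z_k'$ converges and $\liminf_kg_k'=0$. Test each envelope at the minimizer of the other. With $c=\frac1{2\lambda}-\frac1{2\lambda'}>0$, this gives

$$
c\,(\lambda g_k)^2\le Z_k-Z_k'\le c\,(\lambda'g_k')^2 .
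$$

The middle term is nonnegative and convergent, and the right inequality makes its limit zero. The left inequality then gives $g_k\to0$, and (2.1) finishes the proof. ∎

### 2.2 Convergence Rate for the Weakly Convex Case

For the rates, Assumptions 4 and 5 are replaced by $\inf\phi>-\infty$ and the local condition [2, Assumption 4].

**Assumption 6.** For each bounded $U\subset V$ there is a square-integrable $L_U(s)\ge0$ such that, for $P$-almost every $s$ and all $x,z\in U$,
$$|f_x(z;s)-f_x(x;s)|\le L_U(s)\|z-x\|_2 .$$

In [2], expectations are bounded on the event that the iterates are bounded, with constants depending on a set $U$ that contains the trajectory. Such a set is random in general. To make the statement precise, we fix a deterministic bounded Borel set $U\subset V$ and define

$$
\Omega_U\triangleq\{x_k,\tilde x_{k+1},\bar x_k\in U\text{ for all }k\},\qquad
\sigma_U^2\triangleq L_\infty^2\,\mathbb E\Big[\Big(\frac1m\sum_{i=1}^mL_U(S_1^i)+\mathbb E[L_U]\Big)^2\Big].
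$$

For bounded tolerances and $U=\{x\in V:\|x\|_2<n\}$, these events increase to $\{\sup_k\|x_k\|_2<\infty\}$ as $n\to\infty$. This follows from (1.1) and from $\|\bar x_k-x_k\|_{M_{k-1}}^2\le2\lambda\phi(y)+\|y-x_k\|_{M_{k-1}}^2$ for a fixed $y\in\operatorname{dom}r$.

**Theorem 2.4.** *Let Assumptions 1–3 and 6 hold, and let $\alpha_k\le u\lambda$ for a constant $u\le\frac12$. Put*

$$
d_k\triangleq\frac{\sigma_U^2\alpha_k^2}{2\lambda(1-u)}+\frac{\epsilon_k^2}{\kappa\alpha_k}.
$$

*Then, for every $k\ge1$,*

$$
\mathbb E\Big[\mathbf 1_{\Omega_U}\sum_{i=1}^k\alpha_i\|\nabla e_{i-1}(x_i)\|_2^2\Big]\le\frac{2(1+u)\nu_\infty^2}{\kappa\mu_\infty^2}\Big(Z_1+\sum_{i=1}^k\mathbb E[d_i]\Big). \tag{2.3}
$$

*If all $x_k$ and $\tilde x_{k+1}$ lie in $U$ almost surely, the indicator can be omitted.*

**Corollary 2.5.** *Suppose further that $\epsilon_k=\gamma\alpha_k^2$ and that $\theta_1,\theta_2$ satisfy*

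$$
0<\theta_1\le\frac\kappa2(1-2u)^2,\qquad \theta_2\ge\frac{\sigma_U^2}{2\lambda(1-u)}+\frac{\lambda\gamma^2}{8\kappa}. \tag{2.4}
$$

*Then the right side of (2.3) is at most*

$$
\frac{\nu_\infty^2}{\theta_1\mu_\infty^2}\Big(Z_1+\theta_2\sum_{i=1}^k\mathbb E[\alpha_i^2]\Big).
$$

*The constants $\theta_1,\theta_2$ of [2, Theorems 2.8 and 2.9] satisfy (2.4).*

**Remark 2.6.** Let $\alpha_{l0}k^{-\beta}\le\alpha_k\le\alpha_{u0}k^{-\beta}$ and $u=\alpha_{u0}/\lambda$. For deterministic stepsizes, division by $\sum_{i\le k}\alpha_i$ gives the bound of [2, Theorem 2.9]. For random stepsizes, $\sum_{i\le k}\alpha_i\ge\alpha_{l0}\sum_{i\le k}i^{-\beta}$ gives the rates of [2, Corollary 2.10].

For $\beta\in(\frac12,1)$, use $\alpha_i\ge\alpha_{l0}k^{-\beta}$ for $i\le k$ and $\sum_ii^{-2\beta}\le\frac{2\beta}{2\beta-1}\le\frac{4^\beta}{2\beta-1}$ to obtain

$$
\frac1k\sum_{i=1}^k\mathbb E\big[\mathbf 1_{\Omega_U}\|\nabla e_{i-1}(x_i)\|_2^2\big]\le\frac{\nu_\infty^2}{\theta_1\mu_\infty^2\alpha_{l0}}\Big(Z_1+\frac{4^\beta\theta_2\alpha_{u0}^2}{2\beta-1}\Big)k^{-(1-\beta)} .
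$$

This is the first term of the bound in [2, Theorem 2.8], whose other two terms have a nonnegative sum.

**Proof of Theorem 2.4.** The following local form of Claim 2.3 is proved in Appendix C, together with Corollary 2.5.

**Claim 2.7.** *In the setting of Theorem 2.4, there are random variables $T_k$ such that*

*(i) $Z_{k+1}\le T_k$ whenever $x_k,\tilde x_{k+1}\in U$;*

*(ii) $T_k\ge0$ whenever $x_k,\bar x_k\in U$;*

*(iii) $\mathbb E_k[T_k]\le\rho_k^2\big(Z_k-\frac{\kappa}{2(1+u)}\alpha_kg_k^2\big)+d_k$.*

We may assume that the right side of (2.3) is finite. Let $A_i\in\mathcal F_{i-1}$ be the event that $x_j,\bar x_j\in U$ for $j\le i$ and $\tilde x_j\in U$ for $2\le j\le i$. By (i) and (ii), $\mathbf 1_{A_{i+1}}Z_{i+1}\le\mathbf 1_{A_i}T_i$. By (iii), the numbers $w_i\triangleq\mathbb E[\mathbf 1_{A_i}Z_i]/\prod_{j<i}\rho_j^2\ge0$ satisfy

$$
w_{i+1}+\frac{\kappa}{2(1+u)\nu_\infty^2}\,\mathbb E[\mathbf 1_{A_i}\alpha_ig_i^2]\le w_i+\mathbb E[d_i].
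$$

Sum over $i\le k$, and use $\Omega_U\subset A_i$ and (2.1). For the last assertion, (i) holds almost surely, so each $A_i$ can be replaced by the whole space. ∎

## 3 Conclusion

The descent inequality behind the stability theorem of [2] is a weighted average of two elementary bounds on the Moreau envelope. The Lipschitz assumption serves only to place the subproblem objective above the envelope. Successive preconditioners are compared only on a vector known before the minibatch is drawn. Since the inequality holds for a range of envelope parameters, the stationarity measure converges to zero along the whole sequence.

## Appendix A. Comparison with the Earlier Proof

| Task | Proof in [2] | Present proof |
|---|---|---|
| Descent of the envelope | A distance recursion, then an envelope recursion, for each Lipschitz condition | One weighted average, (B.4) |
| Condition 5(b) | B-subdifferentials, Clarke regularity, continuity of $G$ | One difference quotient |
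| Change of metric | Two-sided bounds, also applied to the random step | One upper bound, applied to $\bar x_k-x_k$ |
| Inexactness in the stability theorem | A Young parameter tuned against the descent term | A factor $1+\epsilon_k$ and a summable error |
| Boundedness of the iterates | Passage to the Euclidean envelope and a cited coercivity lemma | Read directly from (2.1) |

The third row also matters for rigor. Step 2 of the proof of [2, Lemma B.4(i)] uses $\mathbb E_k\|v\|_{M_{k-1}}^2\le\rho_k^2\,\mathbb E_k\|v\|_{M_k}^2$ for $v=\tilde x_{k+1}-x_k$. That inequality is assumed only for fixed $v$, and it can fail when $M_k$ depends on the minibatch.

For example, take $d=1$, and let $M_1$ equal $\frac12$ or $\frac32$ with equal probability, so that $\rho_1=1$ is admissible. A linear model of slope one, with $r=0$, gives $v=-\alpha_1/M_1$. The two sides are then $\frac{20}9\alpha_1^2$ and $\frac43\alpha_1^2$. The proof below never makes this comparison.

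## Appendix B. Proofs for the Results in Section 2.1

We prove Claim 2.3. Fix $k$, and write $x,\bar x,\tilde x,\alpha,\epsilon,\Phi,e$ for $x_k,\bar x_k,\tilde x_{k+1},\alpha_k,\epsilon_k,\Phi_k,e_k$. An unmarked norm is the $M_k$-norm.

**Step 1: the subproblem objective lies above the envelope.** Put $G_k=G(\|x\|_2)$ and

$$
N\triangleq F(x)-\frac1m\sum_if(x;S_k^i),\qquad \ell\triangleq L_\infty G_k\Big(\frac1m\sum_iL(S_k^i)+\mathbb E[L]\Big).
$$

Then $\mathbb E_k[N]=0$ and $\alpha^2\,\mathbb E_k[\ell^2]\le4L_\infty^2\mathbb E[L^2]\,\bar\alpha_k^2$. Let $z\in\operatorname{dom}r$ and $h=\|z-x\|$. The inequalities of this step hold almost surely for all $z$ simultaneously.

Under Assumption 5(a), we have

$$
\begin{aligned}
f(z;s)&\le f(x;s)+L(s)G_k\|z-x\|_2+\tfrac{\bar\eta}2\|z-x\|_2^2,\\
f_x(z;s)&\ge f(x;s)-L(s)G_k\|z-x\|_2 .
\end{aligned}
$$

Integrate the first line over $P$, average the second over the minibatch, and subtract. Since $e\le\phi$,

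$$
e(z)-\Phi(z)\le\phi(z)-\Phi(z)\le N+\ell h-\frac{1-\eta\alpha}{2\alpha}h^2. \tag{B.1}
$$

Under Assumption 5(b), weak convexity gives, for small $\theta>0$,

$$
\varphi_x(z;s)-\varphi_x(x;s)+\frac{\bar\tau}2\|z-x\|_2^2\ge\frac{\varphi_x(x+\theta(z-x);s)-\varphi_x(x;s)}\theta\ge-L(s)G_k\|z-x\|_2 .
$$

Average over the minibatch and use $e(z)\le\phi(x)+h^2/(2\lambda)$. This gives

$$
e(z)-\Phi(z)\le N+\ell h-\frac{1-\tau\alpha-\alpha/\lambda}{2\alpha}h^2 .
$$

As $\alpha\le\lambda/2$, both $1-\eta\alpha$ and $1-\tau\alpha-\alpha/\lambda$ are at least $\kappa/2$. Maximizing over $h$ yields, in either case,

$$
e(z)-\Phi(z)\le N+\alpha\ell^2/\kappa. \tag{B.2}
$$

**Step 2: a weighted average.** Let $t\triangleq\alpha/(\alpha+\lambda(1-\tau\alpha))$. The denominator lies between $\lambda$ and $\lambda+\alpha$, and

$$
t\,\frac{1-\tau\alpha}\alpha=\frac{1-t}\lambda,\qquad t\,\frac{1+\eta\alpha}\alpha=\frac{1-\kappa t}\lambda,\qquad \frac{2\alpha}3\le\frac\alpha{1+\alpha/\lambda}\le\lambda t\le\alpha. \tag{B.3}
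$$

Write $\delta=e(\tilde x)-\Phi(\tilde x)$. Lemma 1.1(i) for $\Phi$ and the definition of $e$ give, respectively,

$$
\begin{aligned}
e(\tilde x)&\le\Phi(\bar x)+\delta-\frac{1-\tau\alpha}{2\alpha}\|\tilde x-\bar x\|^2,\\
e(\tilde x)&\le\phi(\bar x)+\frac1{2\lambda}\|\tilde x-\bar x\|^2 .
\end{aligned}
$$

Add these with weights $t$ and $1-t$. The squared distances cancel by (B.3), leaving

$$
e(\tilde x)\le R+t\delta,\qquad R\triangleq(1-t)\phi(\bar x)+t\,\Phi(\bar x). \tag{B.4}
$$

The quantities $x,\bar x,\alpha,t$ are $\mathcal F_{k-1}$-measurable. Assumptions 1 and 2 therefore give

$$
\mathbb E_k[\Phi(\bar x)]\le\phi(\bar x)+\frac{1+\eta\alpha}{2\alpha}\,\mathbb E_k\|\bar x-x\|^2\le\phi(\bar x)+\frac{1+\eta\alpha}{2\alpha}\rho_k^2\lambda^2g_k^2 .
$$

By (B.3), (2.1) and $\phi\ge0$,

$$
\mathbb E_k[R]\le\phi(\bar x)+\rho_k^2(1-\kappa t)\frac\lambda2g_k^2\le\rho_k^2\Big(Z_k-\frac{\kappa\lambda t}2g_k^2\Big). \tag{B.5}
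$$

**Step 3: the inexact point.** Let $w=\operatorname{prox}^{M_k}_{\lambda\phi}(\tilde x)$ and $p=\|w-\tilde x\|$. By (1.1),

$$
Z_{k+1}\le\phi(w)+\frac{(p+\epsilon)^2}{2\lambda},\qquad e(\tilde x)=\phi(w)+\frac{p^2}{2\lambda}. \tag{B.6}
$$

Since $(p+\epsilon)^2\le(1+\epsilon)(p^2+\epsilon)$ and $\phi\ge0$, we get

$$
Z_{k+1}\le(1+\bar\epsilon_k)\Big(e(\tilde x)+\frac{\bar\epsilon_k}{2\lambda}\Big).
$$

On the other hand, (B.2)–(B.5) give

$$
\mathbb E_k[e(\tilde x)]\le\rho_k^2\Big(Z_k-\frac\kappa3\alpha g_k^2\Big)+\frac{4L_\infty^2\mathbb E[L^2]}{\lambda\kappa}\bar\alpha_k^2 .
$$

The last two displays and $\rho_k\ge1$ prove Claim 2.3. ∎

## Appendix C. Proofs for the Results in Section 2.2

### C.1 Proof of Claim 2.7

Keep the notation of Appendix B, with $G\equiv1$ and $L=L_U$, so that $\mathbb E_k[\ell^2]=\sigma_U^2$. Relations (B.3)–(B.6) use no Lipschitz condition and remain valid. Define

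$$
\xi\triangleq N+\frac{\alpha\ell^2}{2(1-u)},\qquad T_k\triangleq R+t\xi+\frac{\epsilon^2}{\kappa\alpha}.
$$

Assertion (iii) follows from (B.5) and (B.3).

Now let $x\in U$. The derivation of (B.1) applies to $z\in U\cap\operatorname{dom}r$. Since $1-\eta\alpha\ge1-u$, it gives $\phi(z)\le\Phi(z)+\xi$ for these $z$. If $\bar x\in U$, it follows that $T_k\ge\phi(\bar x)\ge0$, which is (ii).

If $\tilde x\in U$, apply Lemma 1.1(i) to $\phi+\frac1{2\lambda}\|\cdot-\tilde x\|^2$, whose modulus is $\kappa/\lambda$ and whose minimizer is $w$. This gives

$$
e(\tilde x)+\frac{\kappa p^2}{2\lambda}\le\phi(\tilde x)\le\Phi(\tilde x)+\xi,
$$

so $\delta\le\xi-\kappa p^2/(2\lambda)$. By (B.4) and (B.6),

$$
Z_{k+1}-R-t\xi\le\frac{2p\epsilon+\epsilon^2-\kappa tp^2}{2\lambda}\le\frac{\epsilon^2}2\Big(\frac1\lambda+\frac1{\kappa\lambda t}\Big)\le\frac{\epsilon^2}{\kappa\alpha}.
$$

The last step uses $\lambda\ge2\kappa\alpha$ and $\lambda t\ge2\alpha/3$. This proves (i). ∎

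### C.2 Proof of Corollary 2.5

Since $(1+u)(1-2u)\le1$, condition (2.4) gives $2(1+u)/\kappa\le(1-2u)/\theta_1$. Also $\epsilon_i^2/\alpha_i\le\gamma^2u\lambda\alpha_i^2$ and $u(1-2u)\le\frac18$, so $(1-2u)d_i\le\theta_2\alpha_i^2$. These two estimates prove the stated bound.

With $\bar\rho=1/\lambda$ and $u=\bar\rho\,\alpha_{u0}$, the constants of [2] are

$$
\theta_1=\frac{(\bar\rho/B_\rho-\eta-\tau)(1-2u)^2}{2\bar\rho},\qquad
\theta_2=\frac{\bar\rho K}2\left[\frac{\rho_{f,m,U}L_F(U)^2}{(1-u)(1-B_\rho u)}+\frac{\gamma^2}{4(\bar\rho/B_\rho-\eta)(\bar\rho/B_\rho-\eta-\tau)}\right],
$$

where $K=1+4(\bar\rho-\eta)(\bar\rho-\eta-\tau)\alpha_{u0}^2\ge1$. Under the hypotheses of [2], all factors in the denominators are positive.

Let $\hat L$ be the minibatch average of $L_U$. The definitions in [2] give

$$
\rho_{f,m,U}=\big(1+\|\hat L\|_{L^2}/\|L_U\|_{L^2}\big)^2,\qquad L_F(U)\ge L_\infty\|L_U\|_{L^2}.
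$$

Hence $\rho_{f,m,U}L_F(U)^2\ge\sigma_U^2$ by Minkowski's inequality. Together with $\bar\rho/B_\rho-\eta-\tau\le\bar\rho\kappa$ and $\bar\rho/B_\rho-\eta\le\bar\rho$, this gives (2.4). ∎
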